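\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cl}{\mathrm{cl}}

\title{Input Selection for Performance and Controllability under Matroid Constraints with Small Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing at most $k$ of the $n$ nodes of a structured linear descriptor system as inputs, so as to maximize a monotone submodular metric while ensuring controllability, can be posed as an optimization over sets that span several matroids. For two matroids, Clark, Alomair, Bushnell, and Poovendran proved a $(1-1/e)$ bound for a continuous relaxation, but no general bound for the selected set. Later guarantees for the selected set lose a factor $\log k$ or take time exponential in $k$. We replace $k$ by the maximum size $\nu$ of a set independent in both matroids, which can be bounded even when $k$ is proportional to $n$. First, a randomized algorithm returns a feasible set whose expected value is at least $1-1/e-\varepsilon$ times the optimum, in expected time $2^{O(\nu^2\varepsilon^{-3}\log(\nu/\varepsilon))}n^{O(1)}$, for every $k$. Second, a deterministic polynomial-time algorithm is within a factor $O(\log(2+\nu/(s+1)))$ of the optimum, where $s$ is the excess of $k$ over the smallest feasible budget. The first result extends to more matroids, with their number and the number of inputs shared between their bases as parameters. It therefore covers the exact controllability condition, in time exponential only in a parameter of the nonzero modes.
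\end{abstract}

\section{Introduction}
Power grids, vehicle formations, and other large networks are steered through a limited set of input nodes. The choice of this set decides whether the network is controllable. It also decides how well the network performs, and many performance metrics are monotone submodular functions of the set.

Clark, Alomair, Bushnell, and Poovendran \cite{clark} treated the two requirements together for structured descriptor systems. Their formulation asks for a set of at most $k$ nodes that spans two matroids, one for the zero modes and one for the nonzero modes, and that maximizes the metric. Their main approximation theorem \cite[Section 3.3]{clark} gives a fractional solution worth $1-1/e$ times the optimum and rounds it to a feasible set. The value of the rounded set is bounded only in special cases, such as strongly connected networks or metrics that separate over components.

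The general problem is now known to be harder than its relaxation. Under complexity assumptions it has no polynomial-time constant-factor approximation \cite{crsvz}. The best known polynomial-time ratio is $\Omega(1/\log k)$ \cite{bn}, and the ratio $1-1/e-\varepsilon$ is attainable in time $n\,2^{O(k^2\varepsilon^{-1}\log(k/\varepsilon))}$ \cite{inamdar}. Both results weaken as $k$ grows. This matters in control, because a sparse network may need inputs at a constant fraction of its nodes \cite{liu}.

\subsection{Our Contributions}
We show that both guarantees can be stated in terms of the inputs that serve two constraints at once. Let $\nu$ be the maximum size of a common independent set of the two matroids. A feasible instance has $\nu\le k$, and $\nu$ can be constant while $k$ and both ranks are proportional to $n$. All results assume a monotone submodular metric.

Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:two}) is a randomized algorithm that returns a feasible set with expected value at least $1-1/e-\varepsilon$ times the optimum. Its expected running time is
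\[
2^{O(\nu^2\varepsilon^{-3}\log(\nu/\varepsilon))}\,n^{O(1)},
\]
with no restriction on $k$ or on the ranks. For fixed $\varepsilon$ this is polynomial when $\nu=O(\sqrt{\log n/\log\log n})$. Enumerating the shared inputs would take time $n^{\nu+O(1)}$, which is polynomial only for constant $\nu$. The constant $1-1/e$ is optimal, since maximum coverage is a special case with $\nu=0$, and exceeding this ratio by a constant is NP-hard there \cite{feige}.

For arbitrary $\nu$, we give a deterministic polynomial-time algorithm that is within a factor $O(\log(2+\nu/(s+1)))$ of the optimum (Theorem \ref{thm:log}). Here $s$ is the number of spare inputs, namely $k$ minus the smallest feasible budget. The factor is always $O(\log k)$, and it is constant when $s=\Omega(\nu)$.

The main theorem holds for $p$ matroids, with $p$ as a further parameter. We use this to optimize over all structurally controllable sets of a descriptor system, whereas the condition in \cite{clark} is stated only as sufficient. The exponential part of the running time then depends on a count of the nonzero modes, and not on the zero modes or the budget (Corollary \ref{cor:exact}).

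\subsection{Related Work}
For one matroid, the continuous greedy algorithm attains $1-1/e$ \cite{ccpv}. Guo et al.\ \cite{guo} adapted greedy actuator placement to networks that are not strongly connected, assuming a sufficiently large budget. For systems with only free parameters, the counterpart of $\nu$ is the top assignability index, which Pequito, Kar, and Aguiar \cite{pka} used to count the inputs needed for controllability. For structured descriptor systems, minimizing the number of dedicated inputs is NP-hard \cite{ts}.

The work closest to our main theorem is that of Inamdar \cite{inamdar}, on common independent sets of size $k$ in $p$ matroids. We take three ideas from it: replacing unknown optimal elements over several phases by branching, proving feasibility one replacement at a time, and finding replacements by repeatedly removing large flats. That algorithm branches for every element of the solution. Ours branches for a number of elements that does not depend on $k$, and selects the others greedily, as in \cite{bv}. The new ingredients are lists of replacements that remain valid against later choices, a way to run the greedy algorithm in an unknown contraction of a matroid, and a bound on the cost of the remaining conflicts. When every input is shared, our exponent has the same order in $p$ and $k$ as Inamdar's. That algorithm is preferable in this case, since it is deterministic, depends better on $\varepsilon$ and $n$, and allows nonmonotone metrics.

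Our second result builds on Chekuri et al.\ \cite{crsvz}, who reduced maximization over common bases to submodular orienteering, and on the orienteering algorithm of Belgi and Nutov \cite{bn}. The idea of cutting long exchanges into short ones is from \cite{lsv}. It was used in \cite{crsvz} to obtain the ratio $1/2-\varepsilon$ with a relaxed cardinality constraint.

\subsection{Organization}
Section \ref{sec:model} gives the model and the known results that we use. Section \ref{sec:main} formulates the problem and presents the main algorithm, which is analyzed in the appendix. Section \ref{sec:spare} gives the polynomial-time guarantees. Section \ref{sec:cases} applies the results to two classes of systems, and Section \ref{sec:end} lists open questions.

\section{Model and Preliminaries}
\label{sec:model}
This section defines controllability and collects the background on matroids and submodular functions.

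\subsection{System Model}
Let $V=\{1,\ldots,n\}$, and let $I_S$ consist of the columns of the identity matrix indexed by $S\subseteq V$. We study
\[
F\dot{\mathbf{x}}(t)=A\mathbf{x}(t)+I_S\mathbf{u}(t).
\]
Each entry of $F$ and $A$ is a rational constant, possibly plus its own free parameter. We write $\theta$ for the vector of free parameters and assume that $\det(A-zF)$ is not the zero polynomial. We call $S$ \emph{structurally controllable} if, for almost all $\theta$,
\begin{equation}
\label{eq:pencil}
\mathrm{rank}\,[\,A-zF\mid I_S\,]=n\qquad\text{for all }z\in\mathbb{C}.
\end{equation}

\subsection{Matroids and Submodularity}
The metric $f:2^V\to\mathbb{Q}_{\ge0}$ is monotone and submodular. It is given by a value oracle whose answers have polynomial length. We assume $f(\emptyset)=0$, since a ratio for $f-f(\emptyset)$ is also a ratio for $f$. We write $f(U\mid X)=f(U\cup X)-f(X)$.

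\begin{lemma}
\label{lem:order}
Let $v_1,\ldots,v_l$ be nodes, possibly repeated, and let $\ell_i=f(v_i\mid\{v_1,\ldots,v_{i-1}\})$. Then $f(\{v_i:i\in I\})\ge\sum_{i\in I}\ell_i$ for every $I\subseteq\{1,\ldots,l\}$, with equality for the full index set.
\end{lemma}
\begin{proof}
Add the nodes indexed by $I$ in order. By diminishing returns, $v_i$ adds at least $\ell_i$. For the full index set the sum telescopes.
\end{proof}

We call the $\ell_i$ the \emph{ordered marginals} of the sequence.

Matroids are given by rank oracles. The matroid $\M_j$ has rank function $r_j(\cdot)$, rank $r_j=r_j(V)$, and closure operator $\cl_j$. A set $S$ \emph{spans} $\M_j$ if $r_j(S)=r_j$, or equivalently if $V\setminus S$ is independent in the dual $\M_j^*$. Contraction of $W$ is written $\M_j/W$, and $U_r$ is the uniform matroid of rank $r$.

We use three classical facts \cite{schrijver}. The base polytopes of two matroids intersect in the convex hull of the common bases. A common basis of maximum weight can be found in polynomial time. For bases $B,B'$ of a matroid, there is a bijection $\phi:B\setminus B'\to B'\setminus B$ such that every $B-u+\phi(u)$ is a basis.

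For maximizing $f$ over one matroid, the greedy algorithm has ratio $1/2$ \cite{fnw}, and a randomized polynomial-time algorithm has ratio $1-1/e$ in expectation \cite{ccpv}. We also need the following two theorems.

\begin{theorem}[swap rounding \cite{cvz}]
\label{thm:swap}
Let $y$ be the average of the incidence vectors of a given list of bases of a matroid. Let $Z$ contain each $v$ independently with probability $y_v$. In polynomial time one can sample a basis $G$ such that $\E g(G)\ge\E g(Z)$ for every submodular function $g$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3(i)]{bn}}]
\label{thm:walk}
Suppose we are given a digraph with nonnegative arc lengths, two endpoints (possibly equal), a length budget, an integer $L\ge1$, and a monotone submodular $g$ on the vertices with $g(\emptyset)=0$. Call a walk between the endpoints feasible if it meets the budget. If a feasible walk exists, a deterministic polynomial-time algorithm finds one whose vertex set has value at least $g(Y)/\alpha$, for every set $Y$ of at most $L$ vertices lying on one feasible walk. Here $\alpha=O(\log(1+L))$.
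\end{theorem}

\section{Problem Formulation - Input Selection with Small Overlap}
\label{sec:main}
In this section we state the problem and define the overlap of an input set. We then construct replacements for the shared inputs and present the algorithm.

\subsection{Overlap of the Matroid Constraints}
Given matroids $\M_1,\ldots,\M_p$ on $V$ and a budget $1\le k\le n$, the problem is
\begin{equation}
\label{eq:problem}
\begin{array}{ll}
\text{maximize} & f(S)\\
\text{s.t.} & |S|\le k\\
& S\text{ spans }\M_j,\quad j=1,\ldots,p.
\end{array}
\end{equation}
We assume that it is feasible and let $S^*$ be an optimal set. The joint performance and controllability problem of \cite{clark} has this form with $p=2$. The results of this section and the next hold for arbitrary matroids.

\begin{definition}
Let $S$ be feasible. Choose a basis $B_j\subseteq S$ of each $\M_j$, and call a node \emph{shared} if it lies in at least two of these bases. The \emph{overlap} $\omega(S)$ is the least number of shared nodes over all choices of bases.
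\end{definition}

For two matroids the overlap has a bound that can be computed in advance.

\begin{lemma}
\label{lem:nu}
Let $p=2$, and let $\nu$ be the maximum size of a common independent set. Every feasible $S$ has $\omega(S)\le\nu$. The minimum size of a set spanning both matroids is $m=r_1+r_2-\nu$.
\end{lemma}
\begin{proof}
For any bases $B_1$ and $B_2$, the set $B_1\cap B_2$ is independent in both matroids. Hence $|B_1\cap B_2|\le\nu$ and $|B_1\cup B_2|\ge m$. Extending a maximum common independent set to a basis of each matroid gives equality.
\end{proof}

\subsection{Substitutes for the Shared Inputs}
Fix an integer $q\ge1$, which will bound the overlap, and $0<\varepsilon\le1/2$. Set
\begin{gather*}
T=\lceil7/\varepsilon\rceil,\qquad\gamma=1/T,\qquad h=qT^2,\qquad\rho=h+q,\\
\eta=\frac1{pq^2T^2},\qquad N=\Big(\frac{24p\rho}{\eta}\Big)^2,\qquad\kappa=\sum_{j=1}^p\min\{\rho,r_j\}.
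\end{gather*}
A \emph{list} is a sequence of $N$ nodes, possibly with repetitions.

\begin{definition}
A list is a \emph{substitute} for a node $o$ if, for every $j\in\{1,\ldots,p\}$ and every $U\subseteq V$ with $|U|<\rho$ and $o\notin\cl_j(U)$, at most $\eta N$ of its entries lie in $\cl_j(U)$.
\end{definition}

Thus a random entry of a substitute can usually replace $o$ in any small independent set. The next lemma finds a short family that contains a good substitute for every node.

\begin{lemma}
\label{lem:lists}
Given weights on $V$, one can compute a family of at most $\Lambda=(4(1+\ln n)/\eta)^{\kappa}$ lists with the following property. Every node $o$ has a substitute in the family whose entries all weigh at least as much as $o$. The output is always correct, and the expected time is $\Lambda N^{O(\rho)}n^{O(1)}$.
\end{lemma}
\begin{proof}
We give a recursive procedure on nonempty sets $C\subseteq V$, starting from $C=V$. Put $\rho_j(C)=\min\{\rho,r_j(C)\}$. Call $Z\subseteq C$ \emph{thin} if $r_j(Z)<\rho_j(C)$ for some $j$. Call a list of nodes of $C$ \emph{spread} if no thin set contains more than $\eta N$ of its entries.

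A spread list is a substitute for every $o\in C$. Indeed, suppose $|U|<\rho$ and $o\notin\cl_j(U)$. Then $C\cap\cl_j(U)$ has rank below $\rho$ and does not span $o$, so it is thin.

\emph{Step 1.} Given a nonempty $P\subseteq C$, we find in $P$ either a spread list or a thin set of size at least $\eta|P|/4$. Draw $y_1,\ldots,y_N$ independently and uniformly from $P$. For every $j$ and every set $I$ of fewer than $\rho_j(C)$ positions, form the thin set
\[
Z_{j,I}=P\cap\cl_j(\{y_l:l\in I\}).
\]
If one of these has size at least $\eta|P|/4$, return it. Otherwise, if each contains at most $\eta N$ entries, return the list. The list is then spread, because the entries in any thin set all lie in a single $Z_{j,I}$. In the remaining case, draw again.

To bound the chance of drawing again, fix $j$ and $I$ and condition on the entries indexed by $I$. Suppose $|Z_{j,I}|<\eta|P|/4$. Since $\rho\le\eta N/2$, the set can contain more than $\eta N$ entries only if it contains at least $\eta N/2$ of the other entries. By the Chernoff bound, this has probability at most $e^{-\eta N/12}$. There are at most $pN^\rho$ pairs $(j,I)$, and
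\[
\eta N/12=2p\rho\sqrt N\ge\ln(2p)+\rho\ln N.
\]
Hence each draw succeeds with probability at least $1/2$.

\emph{Step 2.} Apply Step 1 to $P$ repeatedly, each time removing the thin set found. This ends with a spread list in $P$, or with a partition of $P$ into at most $\beta=1+\lfloor4\eta^{-1}\ln n\rfloor$ thin sets.

\emph{Step 3.} Sort $C$ by nonincreasing weight, and let $P_l$ be the set of its first $l$ nodes. Apply Step 2 to $P_1,P_2,\ldots$ in turn. At the first $l$ that yields a list, output the list and recurse on each part of the partition found for $P_{l-1}$. If no $l$ yields a list, recurse on each part of the partition found for $C$.

Each $o\in C$ is either passed to a recursive call or lies outside $P_{l-1}$. In the second case the output list is a substitute for $o$, and its entries weigh at least as much as $o$. Passing to a thin subset decreases $\sum_j\rho_j(C)$, which starts at $\kappa$ and is nonnegative. The recursion therefore ends after at most $(\beta+1)^\kappa\le\Lambda$ calls, each of which outputs at most one list.
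\end{proof}

\subsection{Input Selection for Joint Performance and Controllability}
Let $O$ be a feasible set with $\omega(O)\le q$, with which we wish to compete. We may assume $O\ne\emptyset$, since otherwise any single node can replace it. Choose bases $B_j\subseteq O$ whose shared nodes are $o_1,\ldots,o_{\bar q}$, where $\bar q\le q$. For $j\ge1$ put
\[
J_j=\{i:o_i\in B_j\},\qquad W_j^*=\{o_i:i\in J_j\},\qquad O_j=B_j\setminus W_j^*.
\]
For the remaining nodes, put $O_0=O\setminus\bigcup_jB_j$, $r_0=|O_0|$, $\M_0=U_{r_0}$, and $J_0=W_0^*=\emptyset$. Let $k_j=r_j-|J_j|$, so that $k_j=|O_j|$. The shared nodes and the sets $O_0,\ldots,O_p$ partition $O$, and hence
\begin{equation}
\label{eq:count}
k_0,\ldots,k_p\ge0,\qquad\bar q+\sum_{j=0}^pk_j\le k.
\end{equation}

Let $\mu=\max_{o\in O}f(\{o\})$. We call $(\bar q,J_1,\ldots,J_p,r_0,\mu)$ the \emph{profile} of $O$. There are at most $(q+1)2^{pq}(n+1)n$ possible profiles, and the algorithm tries all that satisfy (\ref{eq:count}). For each, it deletes the nodes $v$ with $f(\{v\})>\mu$. It abandons the profile if the remaining nodes fail to span one of $\M_0,\ldots,\M_p$.

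For a given profile, Algorithm \ref{alg:main} explores a search tree. A branch consists of $T$ phases. Phase $t$ builds a list $Y_{i,t}$ for each $i\le\bar q$, and an ordered set $R_{t,j}$ for each $j=0,\ldots,p$. An occurrence of a node in some $R_{t,j}$ is called an \emph{item}.

At every point of a branch, the objects built so far define a random set $X$ through the following independent choices.
\begin{itemize}
\item For each $i$, a phase $\tau_i$ and a list position are drawn uniformly. Once $Y_{i,\tau_i}$ has been built, its entry $w_i$ in that position belongs to $X$.
\item Each item has a coin that places it in $X$ with probability $\gamma$.
\end{itemize}
The set $X$ only grows along a branch, so the \emph{weight} $a(v)=\E f(v\mid X)$ only decreases.

Weights are estimated from fresh samples of $X$. A branch has at most $T(k+pq)$ rounds of estimation, and every sampled marginal lies in $[0,\mu]$. By Hoeffding's inequality, a number of samples polynomial in $n,p,q,T$ makes each estimate accurate to within
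\[
\xi=\gamma^2\mu/k,
\]
except with probability $\gamma/(nT(k+pq))$.

\begin{algorithm}[!ht]
\caption{Search tree for one profile.}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\ldots,T$}
 \For{$i=1,\ldots,\bar q$}
  \State estimate all weights and apply Lemma \ref{lem:lists} to the estimates
  \State \textbf{branch} over the choice of $Y_{i,t}$ from the resulting family
 \EndFor
 \For{$j=0,\ldots,p$}
  \State $R_{t,j}\gets\emptyset$, $D\gets\emptyset$
  \While{$|R_{t,j}|<k_j$}
   \State estimate all weights
   \State $v\gets$ a node outside $\cl_j(R_{t,j}\cup D)$ with the largest estimate
   \If{$|R_{t,j}|<h$ and $|D|<|J_j|$}
    \State \textbf{branch}: append $v$ to $R_{t,j}$ (keep), or add $v$ to $D$ (skip)
   \Else
    \State append $v$ to $R_{t,j}$ (keep)
   \EndIf
  \EndWhile
 \EndFor
\EndFor
\State record the set $S(w)$ for every compatible tuple $w$
\end{algorithmic}
\end{algorithm}

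The node $v$ always exists, because $|R_{t,j}\cup D|<r_j$ inside the loop. It remains to define the last line. Let $H_{t,j}$ be the first $\min\{h,k_j\}$ nodes of $R_{t,j}$. Consider a tuple $w=(w_1,\ldots,w_{\bar q})$ in which $w_i$ is an entry of one of $Y_{i,1},\ldots,Y_{i,T}$, and put $W_j=\{w_i:i\in J_j\}$. We call $w$ \emph{compatible} if
\[
r_j(W_j\cup H_{t,j})=|J_j|+|H_{t,j}|\qquad\text{for all }t,j.
\]

For a compatible $w$, extend $W_j\cup H_{t,j}$ by a fixed rule to a maximal $\M_j$-independent subset of $W_j\cup R_{t,j}$. Write this subset as a disjoint union $W_j\cup R'_{t,j}$. Since $R_{t,j}$ is independent, the subset has at least $|R_{t,j}|$ nodes, and so
\begin{equation}
\label{eq:repair}
H_{t,j}\subseteq R'_{t,j}\subseteq R_{t,j},\qquad|R_{t,j}\setminus R'_{t,j}|\le q.
\end{equation}
Extend each $R'_{t,j}$ to a basis of $\M_j/W_j$. Independently for each $j$, apply Theorem \ref{thm:swap} to these $T$ bases to obtain a basis $G_j$ of $\M_j/W_j$. Define
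\[
S(w)=\{w_1,\ldots,w_{\bar q}\}\cup G_0\cup\cdots\cup G_p.
\]
This set contains the basis $W_j\cup G_j$ of each $\M_j$. Since $|G_j|=k_j$, it has at most $k$ nodes by (\ref{eq:count}). Every recorded set is therefore feasible. The output is the best set recorded over all profiles and branches.

\begin{theorem}
\label{thm:main}
Let $q\ge1$ and $0<\varepsilon\le1/2$, and suppose that (\ref{eq:problem}) has a feasible set of overlap at most $q$. The algorithm always returns a feasible set $S$, and
\[
\E f(S)\ge(1-1/e-\varepsilon)\max\{f(O):O\text{ feasible},\ \omega(O)\le q\}.
\]
Its expected running time is at most
\begin{equation}
\label{eq:time}
2^{O((Tq\kappa+Tp\rho)\log(pq/\varepsilon))}\,n^{O(1)}
\ \le\ 2^{O(pq^2\varepsilon^{-3}\log(pq/\varepsilon))}\,n^{O(1)},
\end{equation}
where the implied constants are absolute.
\end{theorem}

We prove the theorem in the appendix. By Lemma \ref{lem:nu}, it has the following consequence for the problem of \cite{clark}.

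\begin{corollary}
\label{cor:two}
For $p=2$ and any feasible budget $k$, a feasible set $S$ with $\E f(S)\ge(1-1/e-\varepsilon)f(S^*)$ can be found in expected time $2^{O(q^2\varepsilon^{-3}\log(q/\varepsilon))}n^{O(1)}$, where $q=\max\{1,\nu\}$.
\end{corollary}

\section{Input Selection with Spare Inputs}
\label{sec:spare}
We now take $p=2$ and seek guarantees in polynomial time for every $\nu$. Let $s=k-m$, with $m$ as in Lemma \ref{lem:nu}. By monotonicity we may assume $|S^*|=k$. Following \cite{clark}, let $\hat\M_j$ be the matroid whose bases are the spanning sets of $\M_j$ of size $k$. It is the dual of the truncation of $\M_j^*$ to rank $n-k$.

\subsection{Restoring the Budget}
Let $Q_j$ be the convex hull of the incidence vectors of the spanning sets of $\M_j$. The following lemma bounds the cost of removing an excess over the budget.

\begin{lemma}
\label{lem:budget}
Let $x\in Q_1\cap Q_2$ have coordinate sum $k+d$, where $d\ge0$, and let $\ell\ge0$ be a weight vector. Put $\lambda=s/(s+d)$, with $\lambda=1$ if $d=0$. A maximum-weight common basis of $\hat\M_1$ and $\hat\M_2$ has weight at least $\lambda\,\ell^{\top}x$.
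\end{lemma}
\begin{proof}
Let $B$ be a common spanning set of size $m$. The point $y=\lambda x+(1-\lambda)\mathbf1_B$ lies in $Q_1\cap Q_2$ and has coordinate sum $k$. Thus $\mathbf1-y$ lies in the independence polytope of $\M_j^*$ and has sum $n-k$. It follows that $y$ lies in the base polytope of $\hat\M_j$ for $j=1,2$. Hence $y$ is a convex combination of common bases, and $\ell^{\top}y\ge\lambda\,\ell^{\top}x$.
\end{proof}

Below, direct sums are formed on disjoint copies of the ground sets. The value of a set of copies is the value under $f$ of the underlying nodes, which is again monotone and submodular. Fix bases $B_1,B_2\subseteq S^*$. By Lemma \ref{lem:nu},
\begin{equation}
\label{eq:free}
|S^*\setminus(B_1\cup B_2)|\le s.
\end{equation}

\begin{corollary}
If $p=2$ and $s\ge1$, a randomized polynomial-time algorithm finds a feasible $S$ with $\E f(S)\ge(1-1/e)\frac{s}{s+\nu}f(S^*)$.
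\end{corollary}
\begin{proof}
By (\ref{eq:free}), some basis of $\M_1\oplus\M_2\oplus U_s$ covers $S^*$. The algorithm of \cite{ccpv} therefore gives a common spanning set $U$ with $|U|\le r_1+r_2+s=k+\nu$ and $\E f(U)\ge(1-1/e)f(S^*)$. If $|U|>k$, apply Lemma \ref{lem:budget} to $x=\mathbf1_U$, with the ordered marginals as weights on $U$ and zero weights elsewhere. Lemma \ref{lem:order} gives the bound.
\end{proof}

\subsection{A Logarithmic Optimality Bound}
The algorithm for general $s$ has two stages. The first competes with all but $2\nu$ nodes of $S^*$.

\begin{lemma}
\label{lem:start}
There is a set $Z\subseteq S^*$ with $|Z|\le2\nu$ such that a deterministic polynomial-time algorithm finds a feasible $S_0$ of size $k$ with $f(S_0)\ge\max\{f(S^*\setminus Z)/2,\ f(S^*)/n\}$.
\end{lemma}
\begin{proof}
Let $W$ be a maximum common independent set. Adding $W$ to any basis of $(\M_1/W)\oplus(\M_2/W)\oplus U_s$ gives a common spanning set of size at most $\nu+(r_1-\nu)+(r_2-\nu)+s=k$.

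Each $B_j$ contains a basis of $\M_j/W$, which omits $\nu$ nodes of $B_j$. Let $Z$ be the set of nodes omitted for $j=1$ or $j=2$. By (\ref{eq:free}), some basis of the direct sum covers $S^*\setminus Z$. The greedy algorithm therefore attains $f(S^*\setminus Z)/2$.

A common basis of $\hat\M_1$ and $\hat\M_2$ that maximizes the sum of the singleton values contains a node of value at least $f(S^*)/n$. Take the better of the two sets and pad it to size $k$.
\end{proof}

The second stage is a local search that competes with $Z$. Let $S$ be feasible with $|S|=k$ and $f(S)>0$, and let $\ell(u)$, $u\in S$, be its ordered marginals. For $u\in S$ and $v\notin S$, the \emph{exchange graph} has the arc $(u,v)$ if $S-u+v$ spans $\M_1$, and the arc $(v,u)$ if $S-u+v$ spans $\M_2$. Arcs entering $u\in S$ have length $\ell(u)$, and all other arcs have length zero.

For a walk $\pi$, let $\Delta(\pi)$ be $f(V(\pi)\mid S)$ minus the length of $\pi$. We call $\pi$ \emph{improving} in either of two cases:
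\begin{itemize}
\item[(a)] $\pi$ starts and ends at the same node of $S$, and $\Delta(\pi)\ge f(S)/n$;
\item[(b)] $s\ge1$, both ends of $\pi$ lie outside $S$, and $\Delta(\pi)\ge2f(S)/s$.
\end{itemize}

\begin{lemma}
\label{lem:improve}
Given an improving walk with $b$ visits to nodes outside $S$, one can find in polynomial time a feasible $S'$ of size $k$ with $f(S')\ge(1+\frac1{nb+1})f(S)$.
\end{lemma}
\begin{proof}
Extend $\ell$ by ordering the nodes of $V(\pi)\setminus S$ after $S$ and taking ordered marginals. Give the other nodes weight zero. Let $S'$ be a maximum-weight common basis of $\hat\M_1$ and $\hat\M_2$. By Lemma \ref{lem:order}, $f(S')$ is at least the weight of $S'$.

Form $x$ from $\mathbf1_S$ by adding $1/b$ at a node outside $S$ for each visit to it, and subtracting $1/b$ at a node of $S$ each time $\pi$ enters it. Then $\ell^{\top}x\ge f(S)+\Delta(\pi)/b$.

In case (a), $x$ is the average of the sets $S-u+v$ over the arcs of $\pi$ that leave $S$. It is also their average over the arcs that enter $S$. So $x\in Q_1\cap Q_2$, and Lemma \ref{lem:budget} with $d=0$ gives $f(S')\ge f(S)+f(S)/(nb)$.

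In case (b), write $\pi=v_1u_2v_2\cdots u_bv_b$. Then $x$ is the average of $S+v_1$ and the sets $S-u_i+v_i$, all of which span $\M_1$. It is also the average of $S+v_b$ and the sets $S-u_i+v_{i-1}$, all of which span $\M_2$. Lemma \ref{lem:budget} with $d=1/b$ gives
\[
f(S')\ge\frac{s\,(bf(S)+\Delta(\pi))}{sb+1}\ge\frac{sb+2}{sb+1}\,f(S).
\]
Since $s\le n$, the claim follows in both cases.
\end{proof}

\begin{theorem}
\label{thm:log}
For $p=2$, a deterministic polynomial-time algorithm returns a feasible set $S$ with
\[
f(S^*)\le O\Big(\log\Big(2+\frac{\nu}{s+1}\Big)\Big)f(S).
\]
\end{theorem}
\begin{proof}
Start from $S=S_0$. If $f(S_0)=0$, then $f(S^*)=0$ and we are done. Otherwise put $L=\max\{1,\lceil2\nu/(s+1)\rceil\}$. Apply Theorem \ref{thm:walk} to the exchange graph with $g=f(\cdot\mid S)$. Do so for every pair of endpoints permitted in (a) or (b), and for every budget $if(S)/n$ with $i=0,\ldots,n$. If a returned walk is improving, replace $S$ using Lemma \ref{lem:improve} and repeat. The walks have polynomially many steps and $f(S_0)\ge f(S^*)/n$, so the search stops in polynomial time.

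Consider the final $S$. The exchange bijections from $S$ to $S^*$ in $\hat\M_1$ and $\hat\M_2$ partition the symmetric difference of $S$ and $S^*$ into directed cycles of the exchange graph. Leave a cycle whole if it has at most $L$ nodes of $Z$. When $s=0$ this applies to every cycle.

If a cycle has $d>L$ nodes of $Z$, delete some of its nodes in $S$ so as to leave $\lceil d/L\rceil\le2d/L$ paths, each with both ends outside $S$ and at most $L$ nodes of $Z$. Such paths occur only when $s\ge1$, and their total number is at most $4\nu/L\le2(s+1)\le4s$.

The whole cycles and the paths form at most $n$ disjoint pieces. They cover $Z\setminus S$, and their total length is at most $f(S)$. For a piece $\pi$, consider the call with its endpoints (for a cycle, any of its nodes in $S$) and with its length rounded up to a multiple of $f(S)/n$. The returned walk is not improving. Theorem \ref{thm:walk} therefore gives
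\[
f(Z\cap V(\pi)\mid S)\le\alpha\big(\mathrm{length}(\pi)+f(S)/n+\zeta_\pi\big),
\]
where $\zeta_\pi=f(S)/n$ for a cycle and $\zeta_\pi=2f(S)/s$ for a path. Summing over the pieces and using submodularity, $f(Z\mid S)\le11\alpha f(S)$. Hence
\[
f(S^*)\le f(S^*\setminus Z)+f(S)+f(Z\mid S)\le(3+11\alpha)f(S),
\]
and $\alpha=O(\log(1+L))$ completes the proof.
\end{proof}

\section{Special Cases of Our Approach}
\label{sec:cases}
We apply the results to two classes of systems. In both, the feasible sets of (\ref{eq:problem}) will be exactly the structurally controllable sets of size at most $k$.

\subsection{Networks of Free Parameters}
Let $F=I$, and let each entry of $A$ be zero or free. The network has an arc $(u,v)$ when $A_{vu}$ is free. A \emph{source component} is a strongly connected component with no entering arc. By the classical graph criterion \cite{dion}, $S$ is structurally controllable if and only if
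\begin{itemize}
\item[(i)] the nodes outside $S$ can be assigned distinct in-neighbors, and
\item[(ii)] $S$ meets every source component.
\end{itemize}

\begin{corollary}
Let $c\ge1$, and suppose that at most $c$ source components can be covered by vertex-disjoint cycles. For maximizing $f$ over the structurally controllable sets of size at most $k$, Corollary \ref{cor:two} and Theorem \ref{thm:log} apply with $\nu\le c$.
\end{corollary}
\begin{proof}
Condition (i) says that $V\setminus S$ is independent in a transversal matroid. Let $\M_1$ be the dual of that matroid. If (i) holds and $S$ misses a source component, then the assignment permutes that component and so covers it by disjoint cycles. Thus (ii) needs to be imposed on at most $c$ components. This amounts to spanning a partition matroid $\M_2$ of rank at most $c$, and $\nu\le r_2$.
\end{proof}

Without a bound on $c$, these networks already encode bipartite perfect matching. Take a bipartite graph with $k$ vertices on each side and no isolated vertices. For each left vertex, create a directed cycle with one node per incident edge. For each right vertex, create a sink. For each edge, add an arc from the predecessor of its node to the sink of its right end.

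With budget $k$, condition (ii) forces one input on each cycle and none elsewhere. The other cycle nodes must be assigned their predecessors, so only the predecessors of the inputs remain for the sinks. Condition (i) then holds exactly when the chosen edges form a perfect matching. The hardness result \cite[Theorem 6]{crsvz} therefore applies to this class. It excludes a polynomial-time constant ratio, assuming the projection games conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{ZPTIME}(2^{n^\delta})$.

\subsection{Descriptor Systems with Fixed and Free Parameters}
For fixed $\theta$ and $\lambda\in\mathbb C$, let $\mathcal N_\lambda$ be the linear matroid on $V$ with rank function
\[
S\mapsto\mathrm{rank}\,[\,A-\lambda F\mid I_S\,]-\mathrm{rank}(A-\lambda F).
\]
Its rank is the geometric multiplicity of $\lambda$ as an eigenvalue of the pencil. Condition (\ref{eq:pencil}) holds if and only if $S$ spans every $\mathcal N_\lambda$. The next lemma shows that these matroids are the same for almost all $\theta$.

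\begin{lemma}
\label{lem:generic}
There is a nonzero polynomial $\Gamma(\theta)$ of degree $2^{O(n)}$ such that $\mathcal N_0$, and the multiset of the $\mathcal N_\lambda$ over the distinct nonzero eigenvalues $\lambda$, are the same for all $\theta$ with $\Gamma(\theta)\ne0$.
\end{lemma}
\begin{proof}
Let $\chi_1,\ldots,\chi_l$ be the distinct irreducible factors of $\chi=z\det(A-zF)$ in $\mathbb Q[\theta,z]$ that involve $z$. One of them is $z$. Let $\Gamma$ be the product of the following nonzero polynomials in $\theta$, each formed with respect to $z$:
\begin{itemize}
\item the leading coefficient of $\chi$;
\item the discriminant of $\chi_1\cdots\chi_l$;
\item the resultant of $\chi_i$ and $\psi$, for each $i$ and each minor $\psi$ of $A-zF$ not divisible by $\chi_i$.
\end{itemize}
There are at most $2+(n+1)4^n$ factors, each of degree $O(n^2)$.

Suppose $\Gamma(\theta)\ne0$. The distinct roots of $\chi$ are then partitioned among the $\chi_i$, and $\chi_i$ has $\deg_z\chi_i$ of them. A minor vanishes at a root of $\chi_i$ if and only if $\chi_i$ divides it. Finally, the vanishing minors of $A-\lambda F$ determine $\mathcal N_\lambda$, because $\mathrm{rank}\,[A-\lambda F\mid I_S]$ equals $|S|$ plus the rank of the rows of $A-\lambda F$ outside $S$.
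\end{proof}

A set spans a matroid of rank one exactly when it meets the set of nonloops, which we call the \emph{support}. Among the matroids of the nonzero eigenvalues in Lemma \ref{lem:generic}, let $c_1$ be the number of distinct inclusion-minimal supports of those of rank one. Let $c_2$ be the sum of the ranks of the others, and put $c=\max\{1,c_1+c_2\}$.

\begin{corollary}
\label{cor:exact}
Suppose some structurally controllable set has size at most $k$, and let $S^*$ maximize $f$ among all such sets. There is an algorithm whose random preprocessing succeeds with probability at least $1-2^{-n}$. Conditional on success, it returns a structurally controllable set $S$ with $|S|\le k$ and $\E f(S)\ge(1-1/e-\varepsilon)f(S^*)$, in expected time $2^{O(c^2\varepsilon^{-3}\log(c/\varepsilon))}$ times a polynomial in the input size.
\end{corollary}
\begin{proof}
Draw the entries of $\theta$ as independent uniform integers with $O(n)$ bits. By the Schwartz--Zippel lemma, $\Gamma(\theta)\ne0$ with probability at least $1-2^{-n}$. Factor $\det(A-zF)$ over $\mathbb Q$ in polynomial time \cite{lll}. Conjugate roots give the same matroid. Its ranks can be computed in polynomial time by linear algebra modulo the corresponding irreducible factor.

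Keep $\mathcal N_0$, one matroid for each minimal support, and the matroids of rank at least two. The omitted constraints follow from those kept, and $p\le c+1$. Every shared node lies in a basis of a kept matroid other than $\mathcal N_0$, and the ranks of these matroids sum to at most $c$. Hence every feasible set has overlap at most $c$. Apply Theorem \ref{thm:main} with $q=c$. Since $\kappa\le\rho+c$, the first bound in (\ref{eq:time}) gives the stated time.
\end{proof}

\section{Conclusions}
\label{sec:end}
We proved a $1-1/e-\varepsilon$ guarantee for the selected input set, in time that is polynomial in the network size and the budget, and exponential only in a polynomial of the overlap, the number of matroids, and $1/\varepsilon$. For two matroids with arbitrary overlap, we obtained the factor $O(\log(2+\nu/(s+1)))$ in polynomial time. We do not know whether the exponent in Corollary \ref{cor:two} can be made nearly linear in $\nu$, or whether the loss of $\varepsilon$ can be removed while keeping the degree of the polynomial independent of $\nu$.

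\section{Appendix}
We prove Theorem \ref{thm:main} through four lemmas. Fix $O$ and its profile. The \emph{reference branch} of Algorithm \ref{alg:main} makes the following choices.
\begin{itemize}
\item It takes $Y_{i,t}$ to be the first list in the family that is a substitute for $o_i$ and whose entries have estimated weight at least that of $o_i$.
\item It skips $v$ exactly when $|R_{t,j}|<h$ and $v\in\cl_j(W_j^*\cup R_{t,j})$.
\end{itemize}
Call a node \emph{eligible} at a step if it lies outside $\cl_j(R_{t,j}\cup D)$ at that step.

\begin{lemma}
\label{lem:branch}
The reference branch exists. On it, for all $t$ and $j$:
\begin{itemize}
\item[(i)] $r_j(W_j^*\cup H_{t,j})=|J_j|+|H_{t,j}|$;
\item[(ii)] there is a bijection from $R_{t,j}$ to $O_j$ such that the image of each node was eligible when that node was kept.
\end{itemize}
\end{lemma}
\begin{proof}
The required lists exist by Lemma \ref{lem:lists}. Write $R$ for the current $R_{t,j}$. Throughout the loop, $R\cup D$ is independent and $D\subseteq\cl_j(W_j^*\cup R)$. When the rule calls for skipping $v$, the independent set $R\cup D\cup\{v\}$ lies in $\cl_j(W_j^*\cup R)$, which has rank at most $|J_j|+|R|$. Hence $|D|<|J_j|$, and the algorithm offers the skip.

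Each node of $H_{t,j}$ lies outside the closure of $W_j^*$ and the nodes kept before it. This proves (i).

For (ii), let $R_{t,j}=(v_1,\ldots,v_{k_j})$, and assign images in the order $l=k_j,\ldots,1$. At step $l$, the $l$ unassigned nodes of $O_j$ together with $W_j^*$ have rank $|J_j|+l$. One of these nodes therefore lies outside $\cl_j(W_j^*\cup\{v_1,\ldots,v_{l-1}\})$. Assign it to $v_l$. This closure contained $R\cup D$ when $v_l$ was selected, so the assigned node was eligible.
\end{proof}

Each estimate uses fresh samples. By a union bound, all estimates on the reference branch are accurate to within $\xi$ with probability at least $1-\gamma$. We then call the branch \emph{accurate}. In the next three lemmas the lists and sets of the reference branch are fixed, and probabilities refer to the choices that define $X$. Let $\Phi_t$ be the value of $\E f(X)$ after phase $t$, with $\Phi_0=0$, and put $\Phi=\Phi_T$.

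\begin{lemma}
\label{lem:growth}
If the reference branch is accurate, then $\Phi\ge(1-1/e-\gamma)f(O)$.
\end{lemma}
\begin{proof}
Keeping a node $v$ raises $\E f(X)$ by exactly $\gamma a(v)$. If $o$ is the image of $v$ in Lemma \ref{lem:branch}(ii), this increase is at least $\gamma(a(o)-2\xi)$.

Building $Y_{i,t}$ changes $X$ only when $\tau_i=t$. Let $X^{-i}\subseteq X$ be the set contributed so far by the items and by the indices other than $i$. It is independent of the draws for $i$, and it equals $X$ when $\tau_i=t$. So the increase is $\gamma$ times the average of $\E f(y\mid X^{-i})\ge a(y)$ over the entries $y$ of $Y_{i,t}$. This is at least $\gamma(a(o_i)-2\xi)$.

Each node of $O$ appears in exactly one of these bounds per phase. Let $a_t$ denote the weights at the end of phase $t$. Weights only decrease, and $\sum_{o\in O}f(o\mid X)\ge f(O)-f(X)$. Therefore
\[
\Phi_t-\Phi_{t-1}\ge\gamma\sum_{o\in O}(a_t(o)-2\xi)\ge\gamma\big(f(O)-2k\xi-\Phi_t\big).
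\]
Iterating gives $\Phi\ge(1-(1+\gamma)^{-T})(f(O)-2k\xi)$. Now $(1+\gamma)^{-T}\le(1+\gamma)/e$ and $2k\xi=2\gamma^2\mu\le2\gamma^2f(O)$. Since $\gamma\le1/14$, the lemma follows.
\end{proof}

At the end of the branch, $X=\{w_1,\ldots,w_{\bar q}\}\cup X^\circ$, where $X^\circ$ is the part contributed by the coins. The nodes $w_1,\ldots,w_{\bar q}$ and the set $X^\circ$ are mutually independent.

\begin{lemma}
\label{lem:compatible}
On the reference branch, the random tuple $w$ is incompatible with probability at most $\gamma/q$.
\end{lemma}
\begin{proof}
The condition for $j=0$ always holds. Fix $t$ and $j\ge1$. Start from the independent set $W_j^*\cup H_{t,j}$ of Lemma \ref{lem:branch}(i), and replace $o_i$ by $w_i$ for $i\in J_j$, one index at a time.

Suppose the earlier replacements have preserved the rank, and let $U$ be the current set without $o_i$. Then $|U|<\rho$ and $o_i\notin\cl_j(U)$, and $U$ depends only on the earlier draws. Each of $Y_{i,1},\ldots,Y_{i,T}$ is a substitute for $o_i$, so $w_i\in\cl_j(U)$ with conditional probability at most $\eta$. Otherwise this replacement also preserves the rank. A union bound over $t$, $j$, and $i$ gives $Tpq\eta=\gamma/q$.
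\end{proof}

If $w$ is compatible, we say that the items in the sets $R_{t,j}\setminus R'_{t,j}$ are \emph{dropped}. If $w$ is incompatible, no item is dropped. Let $X'$ be defined like $X$, but without the dropped items. The dropped items depend on $w$, and an item may be most valuable precisely when it is dropped. The next lemma accounts for this dependence.

\begin{lemma}
\label{lem:drop}
If the reference branch is accurate, then $\E f(X')\ge(1-2\gamma)\Phi-2\gamma\mu$.
\end{lemma}
\begin{proof}
For an item $\sigma$, let $X_\sigma$ and $X_\sigma^\circ$ be the sets $X$ and $X^\circ$ just before $\sigma$ was kept. Define
\[
g_\sigma=\gamma\,\E f(\sigma\mid X_\sigma),\qquad
b_\sigma=\gamma\,\E f(\sigma\mid X_\sigma^\circ),\qquad
\delta_\sigma=\Pr[\sigma\text{ is dropped}].
\]
The $g_\sigma$ are among the increments of $\E f(X)$, and the $b_\sigma$ are the increments of $\E f(X^\circ)$. Hence $\sum_\sigma g_\sigma\le\Phi$ and $\sum_\sigma b_\sigma\le\Phi$.

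Apply Lemma \ref{lem:order} to the contributions to $X$, in the order in which they were made. The coin of $\sigma$ is independent of the pair $(w,X_\sigma)$, so
\[
\Phi-\E f(X')\le\sum_\sigma\gamma\,\E\big[\mathbf1_{\{\sigma\text{ dropped}\}}\,f(\sigma\mid X_\sigma)\big].
\]
The term of $\sigma$ is at most $g_\sigma$. It is also at most $\delta_\sigma b_\sigma$, because $X_\sigma^\circ\subseteq X_\sigma$ and $X_\sigma^\circ$ is independent of $w$. We use the second bound when $\delta_\sigma\le\gamma$, and the first otherwise. This gives
\begin{equation}
\label{eq:loss}
\Phi-\E f(X')\le\gamma\Phi+\frac1\gamma\sum_\sigma\delta_\sigma g_\sigma.
\end{equation}

Let $\sigma\in R_{t,j}$ have $\delta_\sigma>0$. By (\ref{eq:repair}), it was kept after the items of $H_{t,j}$, and $|H_{t,j}|=h$. Its node was eligible when each $\sigma'\in H_{t,j}$ was selected, and weights only decrease. Hence $g_\sigma\le g_{\sigma'}+2\gamma\xi$, and averaging yields
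\[
g_\sigma\le\frac1h\sum_{\sigma'\in H_{t,j}}g_{\sigma'}+2\gamma\xi.
\]
By (\ref{eq:repair}) we also have $\sum_{\sigma\in R_{t,j}}\delta_\sigma\le q$. There are at most $Tk$ items in all, so
\[
\sum_\sigma\delta_\sigma g_\sigma\le\frac qh\,\Phi+2k\xi=\gamma^2\Phi+2\gamma^2\mu.
\]
Substituting this in (\ref{eq:loss}) proves the lemma.
\end{proof}

\emph{Proof of Theorem \ref{thm:main}.}
Lemmas \ref{lem:branch} and \ref{lem:compatible} do not require accuracy. The reference branch thus always has a compatible tuple, and the algorithm always returns a feasible set.

Condition on an accurate reference branch, and fix a compatible $w$. Let $y^j$ be the average of the $T$ bases that are rounded to $G_j$. Let $Z_j$ contain each node $v$ with probability $y^j_v$, independently over all pairs $(v,j)$. Apply Theorem \ref{thm:swap} for one $j$ at a time, conditioning on the other sets. This gives
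\[
\E f(S(w))\ge\E f\big(\{w_1,\ldots,w_{\bar q}\}\cup Z_0\cup\cdots\cup Z_p\big).
\]
A node $v$ enters $X'$ through one of $R'_{1,j},\ldots,R'_{T,j}$ with probability at most $y_v^j$, again independently over the pairs $(v,j)$. By monotonicity, $\E f(S(w))\ge\E[f(X')\mid w]$.

For an incompatible $w$, subadditivity gives $\E[f(X')\mid w]\le\E f(X^\circ)+q\mu\le\Phi+q\mu$. The output is at least as good as every recorded $S(w)$. Averaging over $w$ and using Lemmas \ref{lem:compatible} and \ref{lem:drop}, its conditional expected value is at least
\[
\E f(X')-\frac\gamma q(\Phi+q\mu)\ge(1-3\gamma)\Phi-3\gamma\mu.
\]
By Lemma \ref{lem:growth} and $\mu\le f(O)$, this is at least $(1-1/e-6\gamma)f(O)$. The branch is accurate with probability at least $1-\gamma$, and $7\gamma\le\varepsilon$. Hence $\E f(S)\ge(1-1/e-\varepsilon)f(O)$.

It remains to bound the time. A branch chooses at most $Tq$ lists, and it makes at most $\rho$ binary choices for each $t$ and each $j\ge1$. With $K=Tq\kappa$, the number of leaves is therefore at most
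\[
\Lambda^{Tq}\,2^{Tp\rho}=(4/\eta)^K(1+\ln n)^K\,2^{Tp\rho}\le e\,n\,K!\,(4/\eta)^K\,2^{Tp\rho},
\]
where we used $x^K\le K!\,e^x$ for $x=1+\ln n$. The same inequality bounds the factor $\Lambda$ in the cost of each call to Lemma \ref{lem:lists}. Each branch has at most $T(k+pq)$ steps, and each leaf examines at most $(TN)^q$ tuples. The quantities $K$, $N$, and $1/\eta$ are bounded by a fixed polynomial in $pq/\varepsilon$. Multiplying by the number of profiles gives the first bound in (\ref{eq:time}). The second follows from $\kappa\le p\rho$ and $\rho=O(q/\varepsilon^2)$.\qquad$\Box$

\end{document}
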